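\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\GN}{\mathsf{N}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\fG}{\mathscr{G}}
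\newcommand{\uT}{\underline{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Dimension-Free Rates for All Marginals\\ of Localized Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A localized diffusion model learns each component of the score from a neighborhood of radius $r$ in a dependency graph. The existing sample complexity theorem for these models requires a strongly log-concave target and a known graph. Its bound is linear in the ambient dimension $D$, and on large lattices it decays more slowly than any power of the sample size $N$.
We consider Markov random fields on graphs of polynomial growth, with $\beta$-smooth potentials on cliques of dimension at most $d_*$. We construct a localized diffusion model whose marginal on every set $A$ of sites has expected Kullback--Leibler error at most $|A|\,(\eta(r)+N^{-2\beta/(2\beta+d_*)})$, up to a power of $r\log N$. Here $\eta(r)$ is the localization error of a single score component. The bound does not involve $D$, and it needs no convexity or mixing assumption. If the graph is unknown, the extra error per site is of order $(\log D)/N$.
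The term $\eta(r)$ is exponentially small for log-concave targets of bounded condition number and for several non-convex families. The resulting rates are minimax optimal up to logarithms of $N$. The main tool is a local Girsanov bound that holds for every clipped localized score.
\end{abstract}

\section{Introduction}

Diffusion models \cite{HJA,Song} generate samples by reversing a noising process, with a drift that is learned by score matching. They are nearly minimax optimal for smooth densities \cite{OAS}. Without further structure, however, the minimax rate itself requires a sample size exponential in the dimension $D$.

Spatial and temporal data often have \emph{locality structure}: each of the $b$ sites interacts directly with only a few neighbors in a graph. Gottwald, Liu, Marzouk, Reich and Tong \cite{GLMRT} introduced \emph{localized diffusion models} for such data. The $j$th score component is fitted using only the sites within distance $r$ of $j$. Their main result \cite[Theorem 3.4]{GLMRT} concerns a smooth, strongly log-concave target on a known graph whose balls have volume $O(r^\nu)$. Under an approximation assumption with smoothness index $\gamma$, it bounds the Kullback--Leibler (KL) error of the early-stopped sampler by
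\begin{equation}\label{eq:old}
 D\,(r+1)^\nu\ee^{-c(r+1)}+b\,N^{-2\gamma/(2\gamma+d_{\rm eff})},
\end{equation}
up to logarithms and lower-order terms. Here $d_{\rm eff}$ is the largest dimension of a ball of radius $r$.

The bound \eqref{eq:old} avoids exponential dependence on $D$, but it is still proportional to $D$. For a fixed sample and a growing domain, it does not control the law of even one site. Its dependence on $N$ is also weak. On a large lattice $d_{\rm eff}\asymp r^\nu$, so the best radius gives $D\exp(-\Theta((\log N)^{1/(\nu+1)}))$. Finally, \cite{GLMRT} leaves two questions open: whether log-concavity can be removed, and whether the model can adapt to an unknown graph.

We address all four points. Suppose that the target has $\beta$-smooth potentials on cliques of dimension at most $d_*$. We keep the localized loss of \cite{GLMRT} and change the hypothesis space. The generated law $\widehat q$ then satisfies, for every set $A$ of sites,
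\begin{equation}\label{eq:new}
 \E\,\KL(p_0^A\|\widehat q^{\,A})\le C(r\log N)^C\,|A|\,\Big(\eta(r)+N^{-\frac{2\beta}{2\beta+d_*}}\Big).
\end{equation}
The superscript $A$ denotes the marginal, $\eta(r)$ is the localization error of one score component, and $C$ does not depend on $D$. The radius no longer enters the exponent of $N$, and no convexity is assumed. For an unknown graph, a term $(\log b)/N$ is added inside the parentheses.

For example, take scalar variables with bounded means on a nearest-neighbor lattice. The Hessian bounds assumed in \cite{GLMRT} then suffice, with no approximation assumption, for the error $|A|N^{-2/3}(\log N)^C$. This holds for a single site, for the whole lattice, and for every set in between.

The proof rests on a local form of the Girsanov bound. If a score estimate is localized and clipped, then the error on $A$ is controlled by the score errors near $A$. We use this fact twice. Applied to the learned score, it turns sitewise risk bounds into marginal bounds. Applied to the best localized score, it shows that a small $\eta(r)$ forces the target to forget distant boundary values. The law of a ball can then be described by clique potentials alone, which yields the exponent in \eqref{eq:new}.

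Section~\ref{sec:pre} introduces the targets and their localization error. Section~\ref{sec:ldm} defines the estimator and states the upper and lower bounds. Section~\ref{sec:ex} gives three families with exponentially small localization error. The proofs for Sections~\ref{sec:pre} and~\ref{sec:ldm} are in the appendices.

\subsection{Related work}

\subsubsection{Analysis of diffusion models}

The usual passage from score error to sampling error applies Girsanov's theorem to the full path \cite{CCL}, and so sums the errors of all sites. Kwon, Kim, Ohn and Chae \cite{KKOC} and Fan, Gu and Li \cite{FGL} showed that neural diffusion models attain the total variation rate $N^{-\beta/(2\beta+d_*)}$, up to logarithms, for factorizable densities bounded below on a cube. The exponent in \eqref{eq:new} is therefore known for fixed $D$. These results need no knowledge of the factorization, but their constants depend on $D$. Our concern is the regime in which $D$ may be arbitrarily large compared with $N$.

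Mei and Wu \cite{MW} approximate the scores of Ising-type models by denoising algorithms. Our hypothesis space follows their idea of parametrizing a denoiser by the underlying interactions. Kumar and Deb \cite{KD} treat categorical fields by discrete diffusion, and \cite{KKCW} recovers the graph from a learned score. Our adaptive estimator does not have to recover the graph.

\subsubsection{Locality and marginal error bounds}

Cui, Liu and Tong \cite{CLT} bound marginal errors by Stein's method. They obtain a nearly dimension-free sample complexity for localized matching of the un-noised score. Hu, Liu, Zhang and Gao \cite{HLZG} relate the success of local denoisers to the decay of conditional mutual information.

The closest marginal bound for diffusion models is due to Xi \cite{Xi}. It is uniform in the system size, but it assumes a quasi-locality property of the exact reverse semigroup. It also measures the score error along the \emph{learned} process. Theorem~\ref{thm:local} needs no such property and measures the error under the \emph{true} process, which is the quantity that score matching controls.

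The method behind Theorem~\ref{thm:local} comes from propagation of chaos. Lacker \cite{Lacker} introduced hierarchies of marginal path entropies. Lacker, Yeung and Zhou \cite{LYZ} analyzed hierarchies indexed by subsets through a set-valued growth process, and we adapt their argument. Lacker and Zhou \cite{LZ} used a related hierarchy for the delocalization of bias in Langevin Monte Carlo, an effect identified in \cite{CCNW}.

\subsection{Notation}

\begin{itemize}
\item Norms. $\norm{\cdot}$ is the Euclidean or operator norm. For $\beta\ge1$ put $k=\lceil\beta\rceil-1$. The $C^\beta$ norm is the maximum of the sup norms of the partial derivatives of order at most $k$ and the $(\beta-k)$-H\"older constants of those of order $k$.
\item Probability. $p^A$ is the marginal of $p$ on $x_A=(x_j)_{j\in A}$, and $I(\cdot\,;\cdot)$ is mutual information. The squared Hellinger distance is $\Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It is at most $\min\{\KL(p\|q),\,2\,\mathsf{TV}(p,q)\}$.
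\item Constants. Unless stated otherwise, $C$ and $c$ depend only on the parameters $(S,\nu,d_*,\beta,L)$ of Section~\ref{sec:class} and may change from line to line. We write $f\lesssim g$ if $f\le C(r\log N)^Cg$. Throughout, $N\ge3$ and $r\ge1$ are integers.
\end{itemize}

\section{Diffusion models and localized distributions}\label{sec:pre}

\subsection{Diffusion models}

Let $\sV$ be a set of $b$ sites, and let $X=(X_j)_{j\in\sV}\sim p_0$, with $X_j\in\R^{d_j}$ and $D=\sum_jd_j$. The forward process is $\mathrm dX(t)=-X(t)\dd t+\sqrt2\dd W(t)$ with $X(0)=X$. For each $t>0$ we can write
\[
 X(t)=\alpha_tX+\sigma_t\xi,\qquad \alpha_t=\ee^{-t},\qquad\sigma_t^2=1-\ee^{-2t},
\]
where $\xi\sim\GN(0,I)$ is independent of $X$. Let $p_t$ be the law of $X(t)$ and $s(\cdot,t)=\nabla\log p_t$ its score. Tweedie's formula reads
\begin{equation}\label{eq:tweedie}
 s_j(y,t)=-\sigma_t^{-1}\E[\xi_j\mid X(t)=y]=\sigma_t^{-2}\big(\alpha_t\E[X_j\mid X(t)=y]-y_j\big).
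\end{equation}
The time reversal $Y(t)=X(T-t)$ solves $\mathrm dY=(Y+2s(Y,T-t))\dd t+\sqrt2\dd W$ for another Brownian motion \cite{HP}. Given an estimate $\widehat s$, the sampler is
\begin{equation}\label{eq:sampler}
 \mathrm d\widehat Y(t)=\big(\widehat Y(t)+2\widehat s(\widehat Y(t),T-t)\big)\dd t+\sqrt2\dd W(t),\qquad\widehat Y(0)\sim\GN(0,I).
\end{equation}
Our estimates are bounded and Borel, so \eqref{eq:sampler} has a weak solution that is unique in law. As in \cite{GLMRT}, we work in continuous time.

\subsection{Locality structure}\label{sec:class}

For a graph $\sG$ on $\sV$, let $\sd$ be the graph distance and $\cN_j^r=\{i:\sd(i,j)\le r\}$. A clique is a nonempty set $K$ of pairwise adjacent vertices, and its dimension is $d_K=\sum_{j\in K}d_j$. Fix positive integers $S,\nu,d_*$ and real numbers $\beta,L\ge1$.

\begin{defn}
A graph is \emph{$(S,\nu)$-local} \cite{CLT,GLMRT} if $|\cN_j^r|\le n_r:=1+Sr^\nu$ for all $j$ and $r\ge1$. It is \emph{admissible} if, in addition, $d_K\le d_*$ for every clique $K$.
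\end{defn}

In such a graph every vertex has at most $S$ neighbors and lies in at most $2^S$ cliques.

\begin{defn}
For an admissible graph $\sG$, the class $\cP(\sG)$ consists of the densities $p_0\propto\ee^{-U}$ on $\R^D$ with $U(x)=\sum_K\phi_K(x_K)$, the sum running over the cliques of $\sG$, such that
\begin{equation}\label{eq:class}
 \norm{\phi_K}_{C^\beta([-R,R]^{d_K})}\le LR^L\quad\text{for all $K$ and $R\ge1$},\qquad
 \max_j\E\,\ee^{\norm{X_j}/L}\le2 .
\end{equation}
\end{defn}

These are Markov random fields with smooth potentials and exponential tails. The potentials need not be convex, and the interactions need not be weak.

\subsection{Locality structure in diffusion models}

Noising destroys the Markov property, so $s_j(\cdot,t)$ generally depends on every site. Its $L^2(p_t)$ projection onto the functions of $x_{\cN_j^r}$ is
\begin{equation}\label{eq:ustar}
 u_j^*(z,t)=\E\big[s_j(X(t),t)\mid X_{\cN_j^r}(t)=z\big]=\nabla_j\log p_t^{\cN_j^r}(z).
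\end{equation}
The second equality follows from \eqref{eq:tweedie} and the tower property; see also \cite[Proposition 3.3]{GLMRT}. We define the \emph{localization error} by
\[
 \eta(r)=\max_{j\in\sV}\int_0^\infty\norm{s_j(\cdot,t)-u_j^*(\cdot,t)}_{L^2(p_t)}^2\dd t .
\]
Our main theorem holds whatever the size of $\eta(r)$. The following criterion is useful in examples. Its mechanism is the posterior covariance identity used in \cite[Theorem 2.1]{GLMRT} and \cite{Xi}.

\begin{prop}\label{prop:eta}
Let $p_0\in\cP(\sG)$. Suppose that for all $t>0$, $y\in\R^D$ and $i\ne j$,
\begin{equation}\label{eq:cov}
 \norm{\Cov(X_i,X_j\mid X(t)=y)}\le C_0\,\ee^{-c_0\sd(i,j)}.
\end{equation}
Then $\eta(r)\le C\ee^{-c_0r/4}$, where $C$ also depends on $C_0$ and $c_0>0$.
\end{prop}

The proof is given in Appendix~\ref{app:2}.

\section{Localized diffusion models}\label{sec:ldm}

\subsection{Localized denoising score matching}

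\subsubsection{Localized hypothesis space}

Given $N$ and $r$, set
\begin{equation}\label{eq:par}
\begin{gathered}
 \uT=N^{-1},\qquad T=\log N,\qquad \varepsilon=N^{-\beta/(2\beta+d_*)},\qquad R=L\log N,\\
 M_N=\sqrt{d_*}+\sqrt{2\log N},\qquad
 \Lambda=4M_N^2\int_{\uT}^T\sigma_t^{-2}\dd t,\qquad
 \ell=r\lceil\ee\,n_r\Lambda+\log N+2\rceil .
\end{gathered}
\end{equation}
Since $\int_{\uT}^T\sigma_t^{-2}\dd t\le T-\log\sigma_{\uT}\le2\log N$, we have $\Lambda\lesssim1$ and $\ell\lesssim1$. Let $\Pi_t$ be the projection onto the centered Euclidean ball of radius $M_N/\sigma_t$.

Fix an admissible graph $\sG$ and a site $j$. We use an inner ball, an outer ball, and the boundary of the outer ball:
\[
 B_j=\cN_j^r,\qquad O_j=\cN_j^{2\ell},\qquad F_j=\{i:\sd(i,j)=2\ell+1\}.
\]
All three have cardinality $\lesssim1$. For each $k\le d_*$, fix a smallest $\varepsilon$-net $\Psi_k$, in the sup norm, of the ball of radius $2^SLR^L$ in $C^\beta([-R,R]^k)$. A choice $\psi=(\psi_K)$ of one element $\psi_K\in\Psi_{d_K}$ for each clique $K\subseteq O_j$ defines a probability density
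\[
 \mu^\psi(x_{O_j})\propto\exp\Big(-\sum_{K\subseteq O_j}\psi_K(x_K)\Big)\mathbf 1\{\norm{x_{O_j}}_\infty\le R\}.
\]
Let $\rho^\psi$ be its marginal on $B_j$, and let $\rho_t^\psi$ be the evolution of $\rho^\psi$ under the forward process. The hypothesis space for site $j$ is the finite set
\begin{equation}\label{eq:hyp}
 \sU_j(\sG)=\{u^\psi\}_\psi,\qquad u^\psi(x,t)=\Pi_t\nabla_j\log\rho_t^\psi(x_{B_j}),\qquad t\in[\uT,T].
\end{equation}
Each hypothesis reads the whole ball $B_j$, but its free parameters are functions of at most $d_*$ variables.

\subsubsection{Localized score matching}

Given independent samples $X^{(1)},\dots,X^{(N)}$ from $p_0$, we use the sitewise loss of \cite{GLMRT},
\[
 \hL_j(u)=\frac1N\sum_{n=1}^N\int_{\uT}^T\E_\xi\norm{u(\alpha_tX^{(n)}+\sigma_t\xi,t)+\sigma_t^{-1}\xi_j}^2\dd t .
\]
Let $\fG$ be a family of admissible graphs that contains the true one. It is a singleton when the graph is known, and it may consist of all admissible graphs otherwise. Put $\overline{\sU}_j=\bigcup_{\sG'\in\fG}\sU_j(\sG')$. Breaking ties in a fixed order, define
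\begin{equation}\label{eq:est}
 \widehat\sG\in\argmin_{\sG'\in\fG}\ \max_{j\in\sV}\Big\{\min_{\sU_j(\sG')}\hL_j-\min_{\overline{\sU}_j}\hL_j\Big\},
 \qquad\widehat u_j\in\argmin_{\sU_j(\widehat\sG)}\hL_j .
\end{equation}
For a known graph this is ordinary localized score matching, with the sites trained independently. For an unknown graph we select one graph for all sites, because neighborhoods selected separately might not form a graph of polynomial growth.

Set $\widehat s_j=\widehat u_j$ for $t\in[\uT,T]$ and $\widehat s_j=0$ for $t<\uT$. The output $\widehat q$ is the law of $\widehat Y(T)$ in \eqref{eq:sampler}. We will compare it with $p_0$ itself.

\subsection{Error analysis}

\subsubsection{Local error decomposition}

The first result does not depend on the choices \eqref{eq:par}--\eqref{eq:est}, and it assumes no relation between the target and the graph.

\begin{thm}\label{thm:local}
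Let $p_0$ have finite second moments, let $\sG$ be an $(S,\nu)$-local graph on $\sV$, and let $T\ge1$ and $0\le t_0<T$. Suppose that each $\widehat s_j(x,t)$ is a Borel function of $(x_{\cN_j^r},t)$, and that $\norm{\widehat s_j(x,t)}\le a(t)$ for a bounded Borel function $a$. Put $\Lambda_a=4\int_{t_0}^Ta(t)^2\dd t$, and assume that the numbers
\[
 \delta_i=\ee^{-2T}\big(\E\norm{X_i}^2+d_i\big)+2\int_{t_0}^T\norm{\widehat s_i(\cdot,t)-s_i(\cdot,t)}_{L^2(p_t)}^2\dd t
\]
are finite. Then the law $q$ of $\widehat Y(T-t_0)$ satisfies, for every $A\subseteq\sV$,
\begin{equation}\label{eq:local}
 \KL(p_{t_0}^A\|q^A)\le\sum_{i\in\sV}w_i(A)\,\delta_i,\qquad
 w_i(A)=\min\Big\{1,\sum_{j\in A}\exp\Big(\ee\,n_r\Lambda_a-\frac{\sd(i,j)}r\Big)\Big\}.
\end{equation}
Moreover, $\sum_iw_i(A)\le C|A|\,r^\nu(1+n_r\Lambda_a)^\nu$, where $C$ depends only on $S$ and $\nu$.
\end{thm}

Appendix~\ref{app:local} contains the proof. For $A=\sV$ the theorem recovers the usual Girsanov bound, with a factor $2$ on the score error. For smaller $A$, errors made beyond distance $\ee\,r\,n_r\Lambda_a$ from $A$ are exponentially suppressed.

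\begin{rem}
The estimate $\widehat s$ need not be Lipschitz, or even continuous. Theorem~\ref{thm:local} therefore applies to any clipped network with a finite receptive field. In particular, it applies to the estimator of \cite[Theorem 3.4]{GLMRT}, for which $\Lambda_a=O(\log^3N)$, and converts its sitewise score errors into marginal bounds.
\end{rem}

\subsubsection{Approximation of the localized score}

The marginal $p_0^{B_j}$ does not factorize over small cliques, because integrating out the exterior couples the boundary sites. The conditional law of $X_{O_j}$ given $X_{F_j}$ does factorize. The next result bounds the effect of this conditioning on $B_j$ by the localization error itself.

\begin{prop}\label{prop:mi}
If $p_0\in\cP(\sG)$, then $I(X_{B_j};X_{F_j})\lesssim\eta(r)+N^{-1}$ for every $j$.
\end{prop}

The proof, in Appendix~\ref{app:mi}, switches off the best localized score on a shell between $B_j$ and $F_j$ and then applies Theorem~\ref{thm:local}. The proposition allows us to approximate the score by the small class \eqref{eq:hyp}. Write
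\[
 \cE_j(u)=\int_{\uT}^T\norm{u(\cdot,t)-s_j(\cdot,t)}_{L^2(p_t)}^2\dd t .
\]

\begin{prop}\label{prop:approx}
For every admissible $\sG$, every $p_0\in\cP(\sG)$ and every $j$,
\[
 \log|\sU_j(\sG)|\lesssim N\varepsilon^2,\qquad\min_{u\in\sU_j(\sG)}\cE_j(u)\lesssim\eta(r)+\varepsilon^2 .
\]
\end{prop}

This is proved in Appendix~\ref{app:approx}.

\subsection{Sample complexity}

\subsubsection{The main theorem}

\begin{thm}\label{thm:main}
Let $\sG$ be admissible, let $p_0\in\cP(\sG)$, and let $\widehat q$ be the law generated from \eqref{eq:est}. There is a constant $C=C(S,\nu,d_*,\beta,L)$ such that the following hold for all $N\ge3$ and $r\ge1$.
\begin{enumerate}
\item[(i)] Known graph. If $\fG=\{\sG\}$, then for every $A\subseteq\sV$,
\[
 \E\,\KL(p_0^A\|\widehat q^{\,A})\le C(r\log N)^C\,|A|\,\Big(\eta(r)+N^{-\frac{2\beta}{2\beta+d_*}}\Big).
\]
\item[(ii)] Unknown graph. Let $\fG$ be any family of admissible graphs containing $\sG$, and let $\tau>0$. With probability at least $1-\ee^{-\tau}$, simultaneously for all $A\subseteq\sV$,
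\[
 \KL(p_0^A\|\widehat q^{\,A})\le C(r\log N)^C\,|A|\,\Big(\eta(r)+N^{-\frac{2\beta}{2\beta+d_*}}+\frac{\tau+\log b}N\Big).
\]
\end{enumerate}
\end{thm}

We prove the theorem in Appendix~\ref{app:main}. Enlarging the radius now costs only a polynomial factor. Since $\ee^{-c_0\log^2N}=O(1/N)$ for every $c_0>0$, we obtain the following consequence.

\begin{cor}\label{cor:main}
Suppose in addition that $\eta(r)\le C_0\ee^{-c_0r}$ for all $r$, and take $r=\lceil\log^2N\rceil$. For a known graph,
\[
 \E\,\KL(p_0^A\|\widehat q^{\,A})\le C\,|A|\,N^{-\frac{2\beta}{2\beta+d_*}}(\log N)^C\qquad\text{for every }A\subseteq\sV .
\]
Likewise, (ii) holds without the term $\eta(r)$ and with prefactor $C(\log N)^C$. Here $C$ also depends on $C_0$ and $c_0$.
\end{cor}

\begin{rem}\label{rem:main}
(1) For a known graph, the sample size needed to learn any given marginal is independent of $D$. To control all marginals at once, or to dispense with the graph, a sample size nearly linear in $\log D$ suffices. No lower bound on the edge strengths is needed.

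(2) Some restriction on long-range dependence is unavoidable. Consider any score that is $r$-localized on $\sG$, bounded by $M_N/\sigma_t$ on $[\uT,T]$, and zero for $t<\uT$. The sampler then satisfies $I(\widehat Y_j(T);\widehat Y_k(T))\lesssim1/N$ whenever $\sd(j,k)>2\ell$; see the end of Appendix~\ref{app:mi}. However it is trained, it cannot reproduce the pair marginals of a target with long-range order.
\end{rem}

\subsubsection{Lower bounds}

In the next statement, the infima run over all estimators based on $N$ samples, and $L$ is sufficiently large in terms of $\beta$ and $d_*$.

\begin{prop}\label{prop:lower}
(i) Let $\sG$ be admissible, and let $A$ contain $k$ disjoint cliques of dimension $d_*$. Then
\[
 \inf_{\widehat q}\ \sup_{p_0\in\cP(\sG):\ \eta\equiv0}\E\,\KL(p_0^A\|\widehat q^{\,A})\ge c\,k\,N^{-\frac{2\beta}{2\beta+d_*}}.
\]
If $\beta\ge2$, the supremum may be restricted to targets with $\frac12I\preceq\nabla^2U\preceq2I$.

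(ii) Let $d_j\equiv1$, $d_*\ge2$ and $b\ge8$. With the supremum taken over the graphs $\sG$ with one edge and the Gaussian laws in $\cP(\sG)$,
\[
 \inf_{\widehat q}\ \sup_{\sG,\,p_0}\ \E\max_{|A|=2}\KL(p_0^A\|\widehat q^{\,A})\ge c\min\Big\{1,\frac{\log b}N\Big\}.
\]
\end{prop}

The proof uses standard testing arguments and appears in Appendix~\ref{app:lower}. Corollary~\ref{cor:main} is thus optimal in both $|A|$ and $N$, up to logarithms of $N$, whenever $k\asymp|A|$. This covers all boxes with at least two sites in a scalar nearest-neighbor lattice, where $d_*=2$. Part (ii) shows that the term $(\log b)/N$ is needed as well.

\section{Examples}\label{sec:ex}

In each example $\sG$ is admissible. We verify \eqref{eq:cov}, so that Proposition~\ref{prop:eta} and Corollary~\ref{cor:main} apply. The law of $X$ given $X(t)=y$ has potential
\begin{equation}\label{eq:post}
 U(x)+\frac{\alpha_t^2}{2\sigma_t^2}\norm x^2-\frac{\alpha_t}{\sigma_t^2}\,y\cdot x .
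\end{equation}

\subsection{Log-concave models}

Assume, as in \cite{GLMRT}, that $mI\preceq\nabla^2U\preceq MI$ with $m>0$, and that $\nabla_{ij}^2U=0$ for distinct nonadjacent $i,j$. We normalize the location by requiring $\max_j\norm{\E X_j}\le M'$. Then $p_0\in\cP(\sG)$ with $\beta=2$ and with $L$ depending only on $m,M,M',S,d_*$.

Indeed, the tail bound follows from Gaussian concentration for strongly log-concave laws. The map $\nabla_jU$ is $M$-Lipschitz, depends only on $x_{\cN_j^1}$, and has mean zero. Hence $\norm{\nabla_jU(0)}\le M\,\E\norm{X_{\cN_j^1}}$ is bounded. The M\"obius potentials
\[
 \phi_K(x_K)=\sum_{K'\subseteq K}(-1)^{|K\setminus K'|}\big(U(x_{K'},0)-U(0)\big)
\]
sum to $U-U(0)$ and vanish unless $K$ is a clique. By Taylor's formula their norms in \eqref{eq:class} are $O(R^2)$.

By \cite[Proposition 2.2]{GLMRT}, any law with this Hessian structure has $\norm{\Cov(X_i,X_j)}\le m^{-1}(1-m/M)^{\sd(i,j)}$. Passing to \eqref{eq:post} adds $\alpha_t^2/\sigma_t^2$ to both $m$ and $M$. So \eqref{eq:cov} holds with $C_0=1/m$ and $c_0=m/M$. The error is therefore at most $C|A|N^{-4/(4+d_*)}(\log N)^C$, and it improves if the potentials are smoother.

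\subsection{Weakly coupled non-convex models}

Let $p_0\in\cP(\sG)$ have potential $U=\sum_jV_j(x_j)+\sum_Kf_K(x_K)$ with smooth terms. Suppose that each $V_j$ is $m$-strongly convex, and that for all $j$,
\[
 \sum_{K\ni j}\norm{f_K}_\infty\le\omega,\qquad
 \sum_{i\ne j}\Gamma_{ij}\le\tfrac12\varrho,\qquad
 \text{where }\Gamma_{ij}=\sup_x\norm{\nabla^2_{ij}U(x)},\quad\varrho=m\ee^{-2\omega}.
\]
Set $\Gamma_{jj}=0$. The single-site potentials may have any number of wells.

By the Holley--Stroock lemma, every single-site conditional of \eqref{eq:post} has spectral gap at least $\varrho$. The Otto--Menz estimate \cite[Theorem 2.3]{Menz} applies when this holds and $\varrho I-\Gamma$ is positive definite. For $1$-Lipschitz functions of $x_i$ and of $x_j$, it bounds the covariance by $((\varrho I-\Gamma)^{-1})_{ij}$. The Neumann series bounds this entry by $2\varrho^{-1}2^{-\sd(i,j)}$, which gives \eqref{eq:cov}.

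\subsection{Ginzburg--Landau models}

Let $d_j\equiv1$ and $U(x)=\lambda\sum_{i\sim j}(x_i-x_j)^2+\mu\sum_j(x_j^2-1)^2$, with $\lambda\ge0$ and $\mu>0$. This law is not log-concave. It appears in the experiments of \cite{GLMRT}, outside the scope of their theorem. Suppose only that the target itself satisfies $\E[X_iX_j]\le C_0\ee^{-c_0\sd(i,j)}$ for all $i,j$.

We use the Ding--Song--Sun inequality \cite{DSS} in the form of \cite[Proposition 2.4]{BD}. For a ferromagnetic $\varphi^4$ measure with arbitrary mass and external field, it states that $\Cov(x_i,x_j)$ lies between $0$ and the two-point function at zero field. By the second Griffiths inequality, the latter decreases when the mass increases. Applying both facts to \eqref{eq:post}, as in \cite{BD}, gives
\[
 0\le\Cov(X_i,X_j\mid X(t)=y)\le\E[X_iX_j].
\]
This proves \eqref{eq:cov}. The same inequality bounds the variance of $X_j$ under every linear tilt by $C_0$, so $\E\ee^{zX_j}\le\ee^{C_0z^2/2}$. Thus \eqref{eq:class} holds for every $\beta$, with a suitable $L$.

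\section{Conclusions}

A localized diffusion model can learn every marginal of a smooth Markov random field with an error that does not depend on the size of the field. The statistical exponent is set by the cliques, and the radius affects only the prefactor. Convexity serves only as one way to bound the localization error, and the graph can be selected from the data at a logarithmic price.

These results are statistical. The estimator uses the parameters $(S,\nu,d_*,\beta,L)$, we do not claim that \eqref{eq:est} can be solved efficiently, and we have not optimized the powers of $\log N$. Theorem~\ref{thm:local} already covers neural networks. It remains to find an efficiently trainable architecture with the approximation properties of Proposition~\ref{prop:approx}.

\appendix

\section{Proofs in Section 2}\label{app:2}

\begin{lem}\label{lem:fisher}
If $p_0\in\cP(\sG)$, then $\E\norm{X_j(t)}^2\le C$ for $t\ge0$ and $\norm{s_j(\cdot,t)}_{L^2(p_t)}^2\le C$ for $t>0$, for all $j$.
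\end{lem}

\begin{proof}
The first claim follows from the tail bound in \eqref{eq:class}. Since $\beta\ge1$, the potential $U$ is locally Lipschitz, and $\norm{\nabla_jU(x)}\le C(1+\max_{i\in\cN_j^1}\norm{x_i})^L$ almost everywhere. Hence $\E\norm{\nabla_jU(X)}^2\le C$ and $p_0\in W^{1,1}(\R^D)$. Integration by parts in the Gaussian convolution gives $s_j(y,t)=-\alpha_t^{-1}\E[\nabla_jU(X)\mid X(t)=y]$. Apply Jensen's inequality to this identity for $t\le1$, and to the first identity in \eqref{eq:tweedie} for $t\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eta}]
Differentiating \eqref{eq:tweedie} gives $\nabla_is_j(y,t)=\alpha_t^2\sigma_t^{-4}\Cov(X_j,X_i\mid X(t)=y)$ for $i\ne j$. Let $y'$ be obtained from $y$ by setting the coordinates outside $\cN_j^r$ to zero. Then
\[
 \norm{s_j(y,t)-s_j(y',t)}\le C_0\alpha_t^2\sigma_t^{-4}\sum_{i\notin\cN_j^r}\ee^{-c_0\sd(i,j)}\norm{y_i}.
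\]
We have $\sum_{k>r}n_k\ee^{-c_0k}\le C\ee^{-c_0r/2}$. The projection property of $u_j^*$, Minkowski's inequality and Lemma~\ref{lem:fisher} therefore give
\[
 \norm{s_j-u_j^*}_{L^2(p_t)}^2\le C\min\{1,\ \alpha_t^4\sigma_t^{-8}\ee^{-c_0r}\}.
\]
For $t_1\le1$, the integral over $t$ is at most $C(t_1+t_1^{-3}\ee^{-c_0r})$. Take $t_1=\ee^{-c_0r/4}$.
\end{proof}

\section{Proofs in Section 3}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Let $y$ be the canonical process on $C([0,\theta];\R^D)$, and let $\cF_t^A=\sigma(y_A(u):u\le t)$. We say that a law $P$ \emph{has control} $v$ if $v$ is a progressively measurable functional of the path, $\E_P\int_0^\theta\norm{v(t)}^2\dd t<\infty$, and
\[
 \mathrm dy=(y+2v)\dd t+\sqrt2\dd W
\]
for a Brownian motion $W$ under $P$. We use two standard facts; see \cite[Chapter 7]{LS} and \cite[Lemmas 4.1 and 4.4]{Lacker}. The linear part of the drift plays no role in them, since it is removed by the sitewise, causal and causally invertible map $y\mapsto y-\int_0^\cdot y(u)\dd u$.

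\begin{enumerate}
\item[(F1)] \emph{Projection.} If $P$ has control $v$, then the law $P^A$ of $y_A$ has control $\E_P[v_A(t)\mid\cF_t^A]$.
\item[(F2)] \emph{Entropy identity.} Let $P$ and $Q$ have controls $v$ and $\widehat v$, with $\widehat v$ bounded. Suppose their initial laws satisfy $\KL(P_0\|Q_0)<\infty$. Then their restrictions to $[0,t]$ have divergence exactly $\KL(P_0\|Q_0)+\int_0^t\E_P\norm{v(u)-\widehat v(u)}^2\dd u$.
\end{enumerate}

\begin{lem}\label{lem:hier}
Let $P$ and $Q$ have controls $v$ and $\widehat v$. Suppose that $\widehat v_j(t)$ is $\cF_t^{\cN_j^r}$-measurable and $\norm{\widehat v_j(t)}\le a(t)$, with $a$ bounded and deterministic. Suppose also that $\KL(P_0^A\|Q_0^A)\le\sum_{i\in A}\iota_i<\infty$ for every $A$. Put $e_i(t)=\E_P\norm{v_i(t)-\widehat v_i(t)}^2$, and define $w_i(A)$ by \eqref{eq:local} with $\Lambda_a=4\int_0^\theta a(t)^2\dd t$. Then
\[
 \KL(P^A\|Q^A)\le\sum_iw_i(A)\Big(\iota_i+2\int_0^\theta e_i(t)\dd t\Big).
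\]
\end{lem}

\begin{proof}
\emph{Step 1: a differential inequality.}
Let $h_t(A)$ be the divergence of $P$ from $Q$ on $\cF_t^A$, with $h_t(\emptyset)=0$. By (F2) it is finite, and $P\ll Q$. By (F1) and (F2), it is absolutely continuous in $t$, and for almost every $t$,
\begin{align*}
 \partial_th_t(A)&=\sum_{j\in A}\E_P\big\|\E_P[v_j(t)\mid\cF_t^A]-\E_Q[\widehat v_j(t)\mid\cF_t^A]\big\|^2\\
 &\le2\sum_{j\in A}e_j(t)+2\sum_{j\in A}\E_P\big\|\E_P[\widehat v_j(t)\mid\cF_t^A]-\E_Q[\widehat v_j(t)\mid\cF_t^A]\big\|^2 .
\end{align*}
In the second line we added and subtracted $\E_P[\widehat v_j(t)\mid\cF_t^A]$ and used Jensen's inequality.

Each term of the last sum compares the integrals of one function under two conditional laws. That function is bounded by $a(t)$ and depends only on the path of the sites $A\cup\cN_j^r$ up to time $t$. By Pinsker's inequality, the squared difference is at most $2a(t)^2$ times the divergence between the conditional laws of this path given $\cF_t^A$. By the chain rule, the $P$-expectation of that divergence is $h_t(A\cup\cN_j^r)-h_t(A)$.

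For functions $f$ on the subsets of $\sV$, define
\[
 \cA f(A)=\sum_{j\in A}\big(f(A\cup\cN_j^r)-f(A)\big),\qquad\chi_i(A)=\mathbf 1\{i\in A\}.
\]
We have shown that
\begin{equation}\label{eq:hier}
 \partial_th_t\le4a(t)^2\cA h_t+2\sum_ie_i(t)\chi_i,\qquad h_0\le\sum_i\iota_i\chi_i .
\end{equation}

\emph{Step 2: comparison.}
The operator $\cA$ generates a Markov chain on a finite set. So, for $z\ge0$, the matrix $\ee^{z\cA}$ preserves constants and pointwise inequalities. Put $z(t)=4\int_t^\theta a(u)^2\dd u\in[0,\Lambda_a]$. By \eqref{eq:hier},
\[
 \partial_t\big(\ee^{z(t)\cA}h_t\big)=\ee^{z(t)\cA}\big(\partial_th_t-4a(t)^2\cA h_t\big)\le2\sum_ie_i(t)\,\ee^{z(t)\cA}\chi_i .
\]
Integrating,
\begin{equation}\label{eq:duhamel}
 h_\theta\le\sum_i\iota_i\,\ee^{\Lambda_a\cA}\chi_i+2\sum_i\int_0^\theta e_i(t)\,\ee^{z(t)\cA}\chi_i\dd t .
\end{equation}

\emph{Step 3: speed of propagation.}
Let $f_i(A)=\sum_{j\in A}\ee^{-\sd(i,j)/r}$, so that $\chi_i\le f_i$. For $k\in\cN_j^r$ we have $\sd(i,k)\ge\sd(i,j)-r$. Therefore
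\[
 \cA f_i(A)\le\sum_{j\in A}\sum_{k\in\cN_j^r}\ee^{-\sd(i,k)/r}\le\ee\,n_rf_i(A).
\]
Gr\"onwall's inequality gives $\ee^{z\cA}f_i\le\exp(\ee\,n_rz)f_i$. Since also $\chi_i\le1$, we obtain $\ee^{z\cA}\chi_i\le w_i$ for $0\le z\le\Lambda_a$. Inserting this into \eqref{eq:duhamel} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\theta=T-t_0$, and let $P$ and $Q$ be the laws of $Y$ and $\widehat Y$ on $[0,\theta]$. Their controls are $s(y(t),T-t)$ and $\widehat s(y(t),T-t)$. The first is square integrable because the $\delta_i$ are finite and $\widehat s$ is bounded. When $t_0=0$, this also extends the reverse equation to the endpoint by continuity. Convexity of the divergence and $T\ge1$ give
\begin{align*}
 \KL(p_T^A\|\GN(0,I))&\le\E\,\KL\big(\GN(\alpha_TX_A,\sigma_T^2I)\,\big\|\,\GN(0,I)\big)\\
 &=\frac12\sum_{i\in A}\Big(\alpha_T^2\E\norm{X_i}^2-d_i\big(\alpha_T^2+\log(1-\alpha_T^2)\big)\Big)
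 \le\ee^{-2T}\sum_{i\in A}\big(\E\norm{X_i}^2+d_i\big).
\end{align*}
Now \eqref{eq:local} follows from Lemma~\ref{lem:hier}, with the bound $a(T-t)$, and from data processing.

For the last claim, put $z=\ee\,n_r\Lambda_a$ and let $Z$ be a standard exponential variable. For each $j$,
\[
 \sum_i\min\{1,\ee^{z-\sd(i,j)/r}\}=\sum_i\Prob\big(\sd(i,j)\le r(z+Z)\big)\le1+Sr^\nu\,\E(z+Z)^\nu\le Cr^\nu(1+z)^\nu .
\]
Sum over $j\in A$, using subadditivity of $x\mapsto\min\{1,x\}$.
\end{proof}

In the rest of the paper we use the parameters \eqref{eq:par}. We apply Theorem~\ref{thm:local} with $t_0=0$ and $a(t)=M_N\sigma_t^{-1}\mathbf 1\{t\ge\uT\}$, so that $\Lambda_a=\Lambda$. By Lemma~\ref{lem:fisher}, for $p_0\in\cP(\sG)$ we then have
\begin{equation}\label{eq:use}
 \delta_i\le\frac CN+2\cE_i(\widehat s_i),\qquad\sum_iw_i(A)\lesssim|A| .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:mi}}\label{app:mi}

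We first bound the cost of clipping. Gaussian concentration gives $\Prob(\norm{\xi_i}>M_N+z)\le N^{-1}\ee^{-z^2/2}$ for $z\ge0$. By \eqref{eq:tweedie} and Jensen's inequality,
\[
 \norm{s_i-\Pi_ts_i}_{L^2(p_t)}^2\le\sigma_t^{-2}\,\E(\norm{\xi_i}-M_N)_+^2\le\frac{2}{N\sigma_t^2}.
\]
Put $\bar u_i(\cdot,t)=\Pi_tu_i^*(\cdot,t)$. Since $\Pi_t$ is $1$-Lipschitz,
\begin{equation}\label{eq:clip}
 \cE_i(\bar u_i)\le2\eta(r)+\frac{8\log N}N .
\end{equation}

Fix $j$ and write $B,F$ for $B_j,F_j$. If $F$ is empty there is nothing to prove. Consider the shell
\[
 \Sigma=\{i:\ell-r<\sd(i,j)\le\ell+r\},\qquad|\Sigma|\lesssim1 .
\]
Define $\widetilde s_i=\bar u_i$ for $i\notin\Sigma$ and $t\ge\uT$, and $\widetilde s_i=0$ otherwise. Let $\widetilde q$ be the law generated at time $T$ with this score.

For $i\notin\Sigma$, the ball $\cN_i^r$ lies either inside $\cN_j^\ell$ or inside its complement. So \eqref{eq:sampler} splits into two closed systems with independent noises and independent initial values. By uniqueness in law, the two systems are independent. Since $B\subseteq\cN_j^\ell$ and $F\cap\cN_j^\ell=\emptyset$, we get $\widetilde q^{\,B\cup F}=\widetilde q^{\,B}\otimes\widetilde q^{\,F}$. Mutual information is the smallest divergence from a product law, so Theorem~\ref{thm:local} yields
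\[
 I(X_B;X_F)\le\KL(p_0^{B\cup F}\|\widetilde q^{\,B\cup F})\le\sum_iw_i(B\cup F)\,\delta_i .
\]
By \eqref{eq:use} and \eqref{eq:clip}, the sites outside $\Sigma$ contribute $\lesssim\eta(r)+1/N$. For $i\in\Sigma$, Lemma~\ref{lem:fisher} gives $\delta_i\le C\log N$. Such a site is at distance at least $\ell-2r$ from $B\cup F$. By the choice of $\ell$,
\begin{equation}\label{eq:shell}
 w_i(B\cup F)\le|B\cup F|\exp(\ee\,n_r\Lambda+2-\ell/r)\le|B\cup F|/N .
\end{equation}
The shell therefore contributes $\lesssim1/N$, and the proposition follows. \qed

\medskip
To verify Remark~\ref{rem:main}(2), apply Lemma~\ref{lem:hier} with $A=\{j,k\}$. Let $P$ be the law of the given sampler, and let $Q$ be its law after the score is set to zero on $\Sigma$. Then $Q^A$ is a product and $\iota_i=0$. Moreover $e_i=0$ off $\Sigma$, while $2\int e_i\dd t\le\Lambda/2$ on $\Sigma$. The bound \eqref{eq:shell} holds with $A$ in place of $B\cup F$, so the mutual information is at most $|\Sigma|\Lambda/N$.

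\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

We need to pass from Hellinger distance to score error. Bounds of this type at a fixed noise level are used in \cite{WWY}. After clipping and integration in time, there is a short argument with no dependence on the dimension.

\begin{lem}\label{lem:hel}
Let $\pi$ and $\rho$ be laws of $x_{B_j}$ with finite second moments, and let $\pi_t$ and $\rho_t$ be their forward evolutions. Then
\[
 \int_{\uT}^T\norm{\Pi_t\nabla_j\log\pi_t-\Pi_t\nabla_j\log\rho_t}_{L^2(\pi_t)}^2\dd t\le(25+4\Lambda)\,\Hel^2(\pi,\rho).
\]
\end{lem}

\begin{proof}
Put $m_t=(\pi_t+\rho_t)/2$ and $f_t=\pi_t/m_t\in(0,2)$. The relative de Bruijn identity states that
\[
 \int_{\uT}^T\norm{\nabla\log f_t}_{L^2(\pi_t)}^2\dd t=\KL(\pi_{\uT}\|m_{\uT})-\KL(\pi_T\|m_T).
\]
To justify it here, note that $f_t$ is a bounded martingale along the time reversal of the process started from $m_0$. Its quadratic variation has rate $2\norm{\nabla f_t}^2$. It\^o's formula for $f\log f$, with localization and bounded convergence, gives the identity. By data processing, its right side is at most
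\[
 \KL(\pi\|m_0)\le\chi^2(\pi\|m_0)=\frac12\int\frac{(\pi-\rho)^2}{\pi+\rho}\le\Hel^2(\pi,\rho).
\]
Next,
\[
 \nabla\log f_t=\frac{\rho_t}{\pi_t+\rho_t}\,(\nabla\log\pi_t-\nabla\log\rho_t).
\]
On $\{\rho_t\ge\pi_t/4\}$ the prefactor is at least $1/5$. As $\Pi_t$ is $1$-Lipschitz, this region contributes at most $25\,\Hel^2(\pi,\rho)$. On the complement, $\pi_t\le4(\sqrt{\pi_t}-\sqrt{\rho_t})^2$. The complement thus has $\pi_t$-probability at most $4\Hel^2(\pi_t,\rho_t)\le4\Hel^2(\pi,\rho)$. The squared difference of the clipped scores is at most $4M_N^2\sigma_t^{-2}$, whose time integral is $\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Fix $j$ and drop it from $B_j,O_j,F_j$.

\emph{Step 1: cardinality.}
The Kolmogorov--Tikhomirov bound \cite[Theorem 2.7.1]{VW} gives, for $k\le d_*$,
\[
 \log|\Psi_k|\le CR^k(2^SLR^L/\varepsilon)^{k/\beta}\lesssim\varepsilon^{-d_*/\beta}=N\varepsilon^2 .
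\]
The set $O$ contains at most $2^S|O|\lesssim1$ cliques. This proves the first claim.

\emph{Step 2: a good boundary value.}
We will find $\psi$ with
\begin{equation}\label{eq:goal}
 \Hel^2(p_0^B,\rho^\psi)\lesssim\kappa+\varepsilon^2,\qquad\text{where }\kappa=I(X_B;X_F)+2|O\cup F|/N .
\end{equation}
If $\kappa\ge1$, any $\psi$ will do, so assume $\kappa<1$. Let $p_\zeta$ be the law of $X_O$ given $X_F=\zeta$; the conditioning is trivial if $F$ is empty. The mean of $\KL(p_\zeta^B\|p_0^B)$ over $\zeta\sim p_0^F$ is $I(X_B;X_F)$. Also $\Prob(\norm{X_i}>R)\le2/N$ by \eqref{eq:class}. Hence, on a set of $\zeta$ of positive probability,
\[
 \Hel^2(p_\zeta^B,p_0^B)+\Prob\big(\norm{X_{O\cup F}}_\infty>R\ \big|\ X_F=\zeta\big)\le\kappa .
\]
Fix such a $\zeta$. Since $\kappa<1$, we have $\norm\zeta_\infty\le R$. Let $\mu$ be $p_\zeta$ conditioned on $\norm{x_O}_\infty\le R$. Then $\Hel^2(\mu,p_\zeta)\le2\kappa$.

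\emph{Step 3: rounding the potentials.}
Every clique that meets $O$ is contained in $O\cup F$. So on the cube $\norm{x_O}_\infty\le R$,
\[
 \mu(x_O)\propto\exp\Big(-\sum_{K\subseteq O}\widetilde\phi_K(x_K)\Big),\qquad
 \widetilde\phi_K(x_K)=\sum_{K':\,K'\cap O=K}\phi_{K'}(x_K,\zeta_{K'\setminus O}),
\]
where $K$ and $K'$ range over cliques. The second sum has at most $2^S$ terms, and freezing variables does not increase the $C^\beta$ norm. Hence there are $\psi_K\in\Psi_{d_K}$ with $\norm{\psi_K-\widetilde\phi_K}_\infty\le\varepsilon$. Then $\mu^\psi\propto\ee^f\mu$ with $|f|\le2^S|O|\varepsilon$. By Hoeffding's lemma,
\[
 \Hel^2(\mu,\mu^\psi)\le\KL(\mu\|\mu^\psi)=\log\E_\mu\ee^{f-\E_\mu f}\le\tfrac12(2^S|O|\varepsilon)^2\lesssim\varepsilon^2 .
\]
Passing to the marginals on $B$ and using the triangle inequality for $\Hel$ proves \eqref{eq:goal}.

\emph{Step 4: the score.}
Apply Lemma~\ref{lem:hel} with $\pi=p_0^B$ and $\rho=\rho^\psi$. In view of \eqref{eq:ustar},
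\[
 \cE_j(u^\psi)\le2\cE_j(\bar u_j)+2(25+4\Lambda)\,\Hel^2(p_0^B,\rho^\psi).
\]
By \eqref{eq:clip}, \eqref{eq:goal}, Proposition~\ref{prop:mi} and $1/N\le\varepsilon^2$, the right side is $\lesssim\eta(r)+\varepsilon^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The next lemma is a finite-class version of the usual oracle inequality for denoising score matching; compare \cite{OAS,GLMRT}.

\begin{lem}\label{lem:erm}
Let $\sU$ be a finite set of Borel maps $\R^D\times[\uT,T]\to\R^{d_j}$ with $\norm{u(x,t)}\le M_N/\sigma_t$. Fix $u^\circ\in\sU$ and $\tau>0$. With probability at least $1-\ee^{-\tau}$, every $u\in\sU$ satisfies
\[
 \cE_j(u)\le3\cE_j(u^\circ)+2\big(\hL_j(u)-\hL_j(u^\circ)\big)+\frac{20\Lambda(\log|\sU|+\tau)}N .
\]
\end{lem}

\begin{proof}
The difference $\hL_j(u)-\hL_j(u^\circ)$ is the sample mean of
\[
 g(x)=\int_{\uT}^T\E_\xi\big\langle u-u^\circ,\ u+u^\circ+2\sigma_t^{-1}\xi_j\big\rangle\dd t,
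\]
where $u$ and $u^\circ$ are evaluated at $(\alpha_tx+\sigma_t\xi,t)$. By \eqref{eq:tweedie}, $\E g(X)=\cE_j(u)-\cE_j(u^\circ)$. Since $M_N\ge\sqrt{d_j}$, for every $x$ we have
\[
 \int_{\uT}^T\E_\xi\norm{u-u^\circ}^2\dd t\le\Lambda,\qquad
 \int_{\uT}^T\E_\xi\norm{u+u^\circ+2\sigma_t^{-1}\xi_j}^2\dd t\le4\Lambda .
\]
The Cauchy--Schwarz inequality gives $|g|\le2\Lambda$ and
\[
 \E g(X)^2\le4\Lambda\int_{\uT}^T\norm{u-u^\circ}_{L^2(p_t)}^2\dd t\le8\Lambda\big(\cE_j(u)+\cE_j(u^\circ)\big).
\]
Put $z=\log|\sU|+\tau$. By Bernstein's inequality \cite[Chapter 2]{BLM}, with probability at least $1-\ee^{-z}$,
\begin{align*}
 \E g(X)-\frac1N\sum_ng(X^{(n)})&\le\sqrt{\frac{16\Lambda z\,(\cE_j(u)+\cE_j(u^\circ))}N}+\frac{4\Lambda z}{3N}\\
 &\le\frac{\cE_j(u)+\cE_j(u^\circ)}2+\frac{10\Lambda z}N .
\end{align*}
Rearrange and take a union bound over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
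Let $u_j^\circ$ minimize $\cE_j$ over $\sU_j(\sG)$.

(i) Apply Lemma~\ref{lem:erm} to $\sU_j(\sG)$, and use $\hL_j(\widehat u_j)\le\hL_j(u_j^\circ)$. Integrating the tail bound and applying Proposition~\ref{prop:approx}, we get
\[
 \E\,\cE_j(\widehat u_j)\le3\cE_j(u_j^\circ)+\frac{20\Lambda(\log|\sU_j(\sG)|+1)}N\lesssim\eta(r)+\varepsilon^2 .
\]
Apply Theorem~\ref{thm:local} conditionally on the sample. The weights $w_i(A)$ are deterministic, so we may take expectations term by term. Then \eqref{eq:use} gives the claim. No union bound over the sites is used.

(ii) The class $\sU_j(\sG')$ is determined by the labeled subgraph that $\sG'$ induces on its ball of radius $2\ell$ around $j$. This subgraph has at most $n_{2\ell}$ vertices, each with at most $S$ neighbors. So there are at most $(b+1)^{(S+1)n_{2\ell}}$ possibilities. The cardinality bound in Proposition~\ref{prop:approx} holds for every admissible graph, and hence
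\[
 \log|\overline{\sU}_j|\lesssim N\varepsilon^2+\log b .
\]
Apply Lemma~\ref{lem:erm} to each $\overline{\sU}_j$, with $\tau+\log b$ in place of $\tau$. With probability at least $1-\ee^{-\tau}$,
\begin{equation}\label{eq:event}
 \cE_j(u)\le\Delta+2\big(\hL_j(u)-\hL_j(u_j^\circ)\big)\qquad\text{for all $j$ and all }u\in\overline{\sU}_j,
\end{equation}
where $\Delta$ is deterministic and $\Delta\lesssim\eta(r)+\varepsilon^2+(\tau+\log b)/N$.

Work on this event. Since $\cE_j\ge0$, \eqref{eq:event} gives $\hL_j(u_j^\circ)-\min_{\overline{\sU}_j}\hL_j\le\Delta/2$ for every $j$. The objective in \eqref{eq:est} is therefore at most $\Delta/2$ at $\sG$, and hence also at $\widehat\sG$. It follows that
\[
 \hL_j(\widehat u_j)-\hL_j(u_j^\circ)\le\hL_j(\widehat u_j)-\min_{\overline{\sU}_j}\hL_j\le\Delta/2 .
\]
A second use of \eqref{eq:event} yields $\max_j\cE_j(\widehat u_j)\le2\Delta$.

Finally, apply Theorem~\ref{thm:local} on the graph $\widehat\sG$. This is allowed because $\widehat\sG$ is $(S,\nu)$-local and the theorem does not require $p_0$ to be Markov on it. Together with \eqref{eq:use}, it gives $\KL(p_0^A\|\widehat q^{\,A})\lesssim|A|(\Delta+1/N)$ for all $A$.
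\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

(i) We use Assouad's construction \cite[Chapter 2]{Tsy}. Let $\varphi$ be the standard Gaussian density on $\R^{d_*}$. Fix a nonzero $g\in C_c^\infty((0,1)^{d_*})$ with integral zero. Put $h=\lceil N^{1/(2\beta+d_*)}\rceil^{-1}$, and divide the unit cube into the cells $z_a+[0,h]^{d_*}$. For a vector $\theta$ of signs, set
\[
 f_\theta(x)=\varphi(x)+c_1h^\beta\sum_a\theta_a\,g\big((x-z_a)/h\big).
\]
For small $c_1$ this is a density between $\varphi/2$ and $2\varphi$. The function $\log(f_\theta/\varphi)$ is supported in the unit cube and has $C^\beta$ norm $O(c_1)$.

Give the $k$ cliques independent laws $f_{\theta^1},\dots,f_{\theta^k}$, and let all other coordinates be independent standard Gaussians. The resulting law lies in $\cP(\sG)$. Each of its score components depends on one clique only, so $\eta\equiv0$. For $\beta\ge2$ and small $c_1$, the stated Hessian bounds hold as well.

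Put the uniform prior on all signs. The posterior is a product over the cliques. The Bayes estimator for the KL loss is the posterior mean of $p_0^A$, which is then also a product. The Bayes risk is therefore $k$ times the Bayes risk for one clique.

For one clique, bound the divergence below by $\Hel^2$ and split the integral over the cells. Suppose that $\theta$ and $\theta'$ differ only at $a$. Then $\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\ge c\,c_1^2h^{2\beta+d_*}$, the integral being taken over cell $a$. Moreover,
\[
 \KL(f_\theta^{\otimes N}\|f_{\theta'}^{\otimes N})\le Cc_1^2Nh^{2\beta+d_*}\le\tfrac12
\]
for small $c_1$, so the two sample laws have total variation distance at most $1/2$. By the two-point bound, each cell contributes at least $c\,h^{2\beta+d_*}$ to the Bayes risk. There are $h^{-d_*}$ cells, and $h^{2\beta}\ge cN^{-2\beta/(2\beta+d_*)}$.

(ii) Choose $k=\lfloor b/2\rfloor\ge4$ disjoint pairs of sites, and put $\varrho^2=\frac14\min\{1,(\log k)/N\}$. Let $p^{(a)}$ be the centered Gaussian law with unit variances, correlation $\varrho$ on the $a$th pair, and no other correlation. Then
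\[
 \KL(p^{(a)}\|\GN(0,I))=-\tfrac12\log(1-\varrho^2)\le\varrho^2 .
\]
By Fano's inequality, any estimator of $a$ has average error probability at least $1-(N\varrho^2+\log2)/\log k\ge1/4$. The laws $p^{(a)}$ are $c\varrho$-separated in the pseudometric $\max_{|A|=2}\Hel(p^A,q^A)$. Hence, for some $a$, the estimator $\widehat q$ is at distance at least $c\varrho/2$ from $p^{(a)}$ with probability at least $1/4$. The claim follows from $\KL\ge\Hel^2$. \qed

\begin{thebibliography}{99}\small

\bibitem{BD} R.~Bauerschmidt and B.~Dagallier, \emph{Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures}, Comm. Pure Appl. Math., 77 (2024). arXiv:2202.02295.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CCL} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang, \emph{Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions}, in ICLR, 2023.

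\bibitem{CCNW} Y.~Chen, X.~Cheng, J.~Niles-Weed, and J.~Weare, \emph{Convergence of unadjusted Langevin in high dimensions: delocalization of bias}, arXiv:2408.13115, 2024.

\bibitem{CLT} T.~Cui, S.~Liu, and X.~T. Tong, \emph{Stein's method for marginals on large graphical models}, arXiv:2410.11771, 2024.

\bibitem{DSS} J.~Ding, J.~Song, and R.~Sun, \emph{A new correlation inequality for Ising models with external fields}, Probab. Theory Related Fields, 186 (2023).

\bibitem{FGL} J.~Fan, Y.~Gu, and X.~Li, \emph{Optimal estimation of a factorizable density using diffusion models with ReLU neural networks}, arXiv:2510.03994, 2025.

\bibitem{GLMRT} G.~A. Gottwald, S.~Liu, Y.~Marzouk, S.~Reich, and X.~T. Tong, \emph{Localized diffusion models}, arXiv:2505.04417, 2025.

\bibitem{HP} U.~G. Haussmann and E.~Pardoux, \emph{Time reversal of diffusions}, Ann. Probab., 14 (1986).

\bibitem{HJA} J.~Ho, A.~Jain, and P.~Abbeel, \emph{Denoising diffusion probabilistic models}, in NeurIPS, 2020.

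\bibitem{HLZG} F.~Hu, G.~Liu, Y.~F. Zhang, and X.~Gao, \emph{Local diffusion models and phases of data distributions}, arXiv:2508.06614, 2025.

\bibitem{KD} S.~Kumar and N.~Deb, \emph{Sample complexity bounds for categorical Markov random fields via discrete diffusions}, arXiv:2610.02128, 2026.

\bibitem{KKCW} H.~K. Kwon, M.~Kang, M.~Chae, and W.~Wang, \emph{Nonparametric undirected graphical model selection using diffusion models}, arXiv:2606.08468, 2026.

\bibitem{KKOC} H.~K. Kwon, D.~Kim, I.~Ohn, and M.~Chae, \emph{Nonparametric estimation of a factorizable density using diffusion models}, J. Mach. Learn. Res., 27 (2026). arXiv:2501.01783.

\bibitem{Lacker} D.~Lacker, \emph{Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions}, Probab. Math. Phys., 4 (2023), pp.~377--432.

\bibitem{LYZ} D.~Lacker, L.~C. Yeung, and F.~Zhou, \emph{Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation}, arXiv:2409.08882, 2024.

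\bibitem{LZ} D.~Lacker and F.~Zhou, \emph{A hierarchical entropy method for the delocalization of bias in high-dimensional Langevin Monte Carlo}, arXiv:2509.08619, 2025.

\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I: General Theory}, 2nd ed., Springer, 2001.

\bibitem{MW} S.~Mei and Y.~Wu, \emph{Deep networks as denoising algorithms: sample-efficient learning of diffusion models in high-dimensional graphical models}, IEEE Trans. Inform. Theory, 71 (2025).

\bibitem{Menz} G.~Menz, \emph{A Brascamp--Lieb type covariance estimate}, Electron. J. Probab., 19 (2014). arXiv:1402.5160.

\bibitem{OAS} K.~Oko, S.~Akiyama, and T.~Suzuki, \emph{Diffusion models are minimax optimal distribution estimators}, in ICML, 2023.

\bibitem{Song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole, \emph{Score-based generative modeling through stochastic differential equations}, in ICLR, 2021.

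\bibitem{Tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{WWY} A.~Wibisono, Y.~Wu, and K.~Y. Yang, \emph{Optimal score estimation via empirical Bayes smoothing}, in COLT, 2024.

\bibitem{Xi} W.~Xi, \emph{When do local score models extrapolate across size? A diagnostic theory and benchmark}, arXiv:2606.09705, 2026.

\end{thebibliography}
\end{document}
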